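\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{Compression with Mis-aligned Side-information:\\ Constant Redundancy in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary sequence is to be compressed without error when the encoder and the decoder share side-information that differs from it by iid insertions, deletions and substitutions. For edit probabilities at most $d$, Ma, Ramchandran and Tse gave a quadratic-time algorithm that is within $O(d^{2-\epsilon})$ bits \emph{per symbol} of the conditional entropy. We give an algorithm that is within $O(1)$ bits \emph{in total} and takes $O(n\log n)$ word operations at block length $n$. This holds for all fixed, known parameters for which the two sequences are dependent. A variant takes $O(n)$ operations and has a rate gap that tends to zero. Finally, let the parameters be unknown but bounded away from $0$ and $1$, with the substitution probability at most a constant below $1/2$. We show that the minimax redundancy is then $\log_2 n+O(1)$ bits, and attain it with $O(n\log^4 n)$ operations.
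\end{abstract}

\section{Introduction}

Ma, Ramchandran and Tse \cite{MRT12} considered the compression of a source sequence $\X$ when a randomly edited version $\Y$ is known to both the encoder and the decoder. Their encoder selects one alignment of the two sequences and describes it, locating insertions and deletions only up to runs. This avoids paying for much of the ambiguity of the alignment, which they call ``nature's secret'' \cite{MRT11}. Their main result \cite[Theorem~2]{MRT12} is that the rate exceeds $\lim H(\X|\Y)/n$ by $O(d^{2-\epsilon})$, where $d$ is the largest edit probability. The algorithm takes $O(n^2)$ operations, or $O(n)$ when there are only deletions.

Runs do not account for all of the ambiguity. For example, $\X=(0,1)$ arises from $\Y=(0,1,0,1)$ through the three alignments
\[
(0,1,-,-),\qquad (0,-,-,1),\qquad (-,-,0,1),
\]
and these delete different runs. At fixed edit probabilities such configurations occur with positive density.

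In this paper we keep the model of \cite{MRT12}, remove the rate gap, and drop the assumption that edits are rare. Call the expected message length minus $H(\X|\Y)$ the \emph{redundancy}. Table~\ref{tab} lists the results. All the codes are deterministic and have zero error, and the block length $n$ is known to both sides. The constants depend on the parameters or, in the last row, on the parameter set.

\begin{table}[h]
\caption{Redundancy and running time. The parameter ranges are defined in Section~\ref{sec:setup}.}
\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & Parameters & Redundancy (bits) & Operations\\
\hline
\cite[Theorem 1]{MRT12} & small $d$, deletions only & $n\cdot O(d^{2-\epsilon})$ & $O(n)$\\
\cite[Theorem 2]{MRT12} & small $d$ & $n\cdot O(d^{2-\epsilon})$ & $O(n^2)$\\
Theorem~\ref{thm:main} & admissible, known & $O(1)$ & $O(n\log n)$\\
Theorem~\ref{thm:linear} & admissible, known & $n2^{-\Omega(\sqrt{\log n})}$ & $O(n)$\\
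Theorem~\ref{thm:univ} & unknown, in $\Theta_\kappa$ & $\log n+O(1)$, minimax optimal & $O(n\log^4 n)$\\
\hline
\end{tabular}
\end{table}

The closest subsequent work we know of is by Wang \emph{et al.} \cite{Wang}, who treat larger alphabets and also worst-case edits. For random edits their algorithm again takes quadratic time, with a gap bound nearly quadratic in the edit probability. Summing over all alignments to obtain a message length goes back to Allison, Wallace and Yee \cite{AWY}. Together with arithmetic coding \cite{WNC}, this idea gives constant redundancy in polynomial time, but the full recursion is at least quadratic. Pruning a forward recursion is a familiar heuristic \cite{FA}. Ganesh and Sy \cite{GS} proved that a band of logarithmic width suffices to compute the edit distance when the edit probabilities are small. Universal compression with aligned side-information is treated in \cite{CKV}, and consistent estimation from mis-aligned pairs in \cite{AGM}.

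Our algorithm is a pruned forward recursion whose masses serve directly as the intervals of an arithmetic code. Its analysis has two key ideas. (1) At each step, the mass lost by keeping the heaviest window of positions is at most the error probability of \emph{any} rule that guesses such a window. No stability estimate for the recursion is therefore needed. (2) At all edit probabilities there is a rule that finds a window of width $O(\log n)$ with polynomially small error. The rule we use adapts the correlation test of Holden, Pemantle and Peres \cite{HPP}. Maximizing local scores over partitions to get exponentially small errors appears, for the deletion channel, in Jeong and Pernice \cite{JP}. For unknown parameters we use classical two-part coding and the mutual-information lower bound \cite{Davisson,Rissanen}. The additional work there is to estimate the substitution probability quickly and accurately without knowing the alignment.

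Section~\ref{sec:setup} defines the model. Section~\ref{sec:known} gives the main algorithm, Section~\ref{sec:linear} its linear-time variant, and Section~\ref{sec:univ} its universal version. The proofs are in the appendices.

{\it Notation:} Sequences are in boldface. The length of $\x$ is $|\x|$, its prefix of length $i$ is $\x^i$, and $\x(i,j]=(x_{i+1},\dots,x_j)$. Logarithms are to base $2$.

\section{Problem Setup}\label{sec:setup}

The model of \cite{MRT12} has parameters $\theta=(p,q,d_X,d_Y)$ and consists of independent \emph{sites} $t=1,2,\dots$. At site $t$, the bit $Z_{X,t}$ is Bernoulli$(p)$, and $Z_{Y,t}$ is obtained by flipping it with probability $q$. Independent deletion indicators $D_{X,t}$ and $D_{Y,t}$ are Bernoulli$(d_X)$ and Bernoulli$(d_Y)$. The source $\X$ lists the bits $Z_{X,t}$ with $t\le n$ and $D_{X,t}=0$. The side-information $\Y$ is formed in the same way from $Z_{Y,t}$ and $D_{Y,t}$. We write $P_\theta(\x|\y)$ for the conditional law of $\X$ given $\Y$.

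We call $\theta$ \emph{admissible} if $0<p<1$, $q\neq1/2$ and $0\le d_X,d_Y<1$. In all other cases $\X$ and $\Y$ are independent. For $0<\kappa<1/4$, let
\[
\Theta_\kappa=\{\theta:\ p,d_X,d_Y\in[\kappa,1-\kappa],\ q\in[\kappa,1/2-\kappa]\}.
\]
We use the abbreviations
\[
u=1-d_X,\quad v=1-d_Y,\quad \gamma=v/u,\quad r=q+p(1-2q),\quad \rho=p(1-p)(1-2q).
\]
Thus $r=\E Z_{Y,t}$ and $\rho=\mathrm{Cov}(Z_{X,t},Z_{Y,t})$. Let $\mu(a)=\PP(Z_{X,t}=a)$ and $\mu(a|y)=\PP(Z_{X,t}=a\mid Z_{Y,t}=y)$.

Using all sites gives infinite sequences $\X^\infty$ and $\Y^\infty$, of which $\X$ and $\Y$ are prefixes. In the analysis, indices refer to these infinite sequences. Let $s(i)$ be the site of $X_i$, with $s(0)=0$. Let $J_i$ be the number of bits of $\Y^\infty$ that come from sites up to $s(i)$. We call $X_i$ \emph{matched} if $D_{Y,s(i)}=0$, in which case it shares its site with $Y_{J_i}$. The pairs $(X_i,\Y(J_{i-1},J_i])$ are iid, and $J_1$ has mean $\gamma$ and an exponential tail.

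A code assigns to every $\y$ a prefix-free encoding of all $\x$ with $|\x|\le n$. If $L_M$ is the length of the message, the redundancy is
\[
\Delta_n(\theta)=\E[L_M]-H(\X|\Y)\ \ge\ 0 .
\]
The rate gap bounded in \cite{MRT12} corresponds to $\lim\Delta_n/n$. Running times are worst-case counts of arithmetic and memory operations on words of $\Theta(\log n)$ bits. Known parameters are supplied to $O(\log n)$ binary digits.

\section{Algorithm for Known Parameters}\label{sec:known}

\subsection{Algorithm}\label{subsec:alg}

Let $m=|\y|$ and $\delta=1-m/n$. If $m=0$, the source is sent verbatim. Otherwise put
\begin{equation}\label{eq:alpha}
\alpha=\frac{\delta u}{1-\delta d_X}.
\end{equation}
The code is based on an \emph{editing chain} that starts at position $j=0$ of $\y$ and repeats the following move.
\begin{itemize}
\item With probability $\alpha$, it emits a bit with law $\mu(\cdot)$ and stays at $j$.
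\item Otherwise, it stops if $j=m$. If $j<m$, it advances to $j+1$, emitting nothing with probability $d_X$ and a bit with law $\mu(\cdot|y_{j+1})$ with probability $u$.
\end{itemize}
In the special case $d_X=0$ we let $\alpha$ depend on the state. At position $j$ after $i$ emissions, we use $\alpha=1-(m-j)/(n-i)$ for $i<n$, and $\alpha=0$ for $i=n$. Let $F(\x|\y)$ be the probability that the output of the chain is $\x$.

The algorithm has a window width $W$ and a precision $B$. After reading $\x^i$, it holds masses $\omega(j)$ on a window $[j_0,j_0+W)$, with total $M(\x^i|\y)$. It also holds a subinterval of $[0,1)$ of that length. Initially $j_0=0$ and $\omega(0)=1$. For $i=0,\dots,|\x|$, the encoder performs three stages.

\begin{enumerate}
\item Prediction: For $j_0\le j\le\min\{j_0+2W-1,m\}$, compute
\[
z(j)=\omega(j)+(1-\alpha)d_X\,z(j-1),
\]
with $z=0$ outside this range. For $a\in\{0,1\}$, compute
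\[
\omega_a(j)=\alpha\mu(a)\,z(j)+(1-\alpha)u\,\mu(a|y_j)\,z(j-1).
\]
Compute also the stopping mass $Q(\x^i|\y)=(1-\alpha)z(m)$. In each product, $\alpha$ is taken at the state being left.

\item Pruning: For each $a$, keep the $W$ consecutive positions with the largest total $\omega_a$-mass, taking the leftmost in a tie. Call this total $M(\x^ia|\y)$.

\item Entropy coding: From the left end of the current interval, lay off three intervals of lengths $M(\x^i0|\y)$, $M(\x^i1|\y)$ and $Q(\x^i|\y)$. If $i<|\x|$, continue with the interval and the masses that belong to $x_{i+1}$. If $i=|\x|$, output the first $\lceil\log 1/Q(\x|\y)\rceil+1$ binary digits of the midpoint of the third interval.
\end{enumerate}

Masses are stored as integer multiples of a unit, which is a power of two. The unit is reduced after each step so that the total mass lies in $[2^B,2^{B+1})$ units. Each product in stage 1) is rounded down, with an error of $O(1)$ units. Mass is never created, so the three intervals always fit. The output digits specify a dyadic interval inside the final interval, so the code is prefix-free.

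If the mass becomes zero, or if sending $|\x|$ and $\x$ verbatim is shorter, the encoder does that instead. One flag bit records the choice. Hence
\begin{equation}\label{eq:length}
L_M\le\log\frac1{Q(\x|\y)}+3\qquad\text{and}\qquad L_M=O(n).
\end{equation}

The decoder repeats stages 1) and 2) on the prefix it has already decoded. It then reads off the next bit, or the end of $\x$, from the interval that contains the codeword. For this it keeps only the integer part of the distance, in current units, from the left end of the interval to the codeword. The encoder obtains the final interval by adding its offsets in one backward pass. For $B=O(\log n)$, stage 3) thus takes $O(1)$ operations per bit, and stages 1) and 2) take $O(W)$.

\subsection{Example}

Let $q=d_Y=0$, $d_X=d$, $\y=(0,0,1,0)$, $\x=(0,1,0)$ and $W=2$, and ignore rounding. Here $\alpha=0$. The bit $x_1=0$ gives masses $u$, $du$ and $d^3u$ at positions $1$, $2$ and $4$. Pruning removes the last of these. The bit $x_2=1$ merges the other two into the mass $2du^2$ at position $3$. After $x_3=0$ we obtain $Q(\x|\y)=2du^3=P_\theta(\x|\y)$. The factor $2$ saves the bit that would have said which of the first two zeros was deleted.

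\subsection{Performance of the algorithm}

\begin{theorem}\label{thm:main}
Let $\theta$ be admissible and known, and let $c\ge2$. There are $W,B=O(\log n)$ for which the encoder and the decoder of Section~\ref{subsec:alg} take $O(n\log n)$ operations and, with probability $1-O(n^{-c})$,
\[
L_M\le\log\frac1{P_\theta(\X|\Y)}+C,
\]
where $C$ depends only on $\theta$. In particular,
\[
\E[L_M]\le H(\X|\Y)+O(1).
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. The intuition is that the last $O(\log n)$ source bits are recognizably correlated with only one region of $\Y$. A window of logarithmic width therefore holds almost all of the mass, and $Q$ is close to $F$. In turn, $P_\theta$ is obtained from $F$ by conditioning on the total number of sites, and this raises probabilities by at most a constant factor.

\begin{remark}
If $d_Xd_Y=0$, which includes the pure deletion case, the proof gives $\Delta_n\le4+o(1)$. Otherwise it gives $\limsup\Delta_n\le\frac12\log\frac1{d_Xd_Y}+\frac32\log\frac1{1-d_Y}+C'$ with an absolute constant $C'$.
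\end{remark}

\subsection{Comparison to other compression algorithms}

\subsubsection{Describing one alignment}
The algorithm of \cite{MRT12} merges the alignments that differ inside runs. Stage 1) merges all retained alignments that reach the same position, whatever the reason for the ambiguity.

\subsubsection{Summing over a fixed band}
When insertions or deletions are present, $J_i$ fluctuates on the scale $\sqrt n$. A band that is chosen from the lengths alone and contains the true alignment must be that wide, so the recursion costs at least order $n^{3/2}$. Stage 2) lets the data move the band, in a way that the decoder can reproduce without any extra bits.

\section{A Linear-Time Algorithm}\label{sec:linear}

\subsection{Algorithm}

Let $N=2^{\lfloor\eta\sqrt{\log n}\rfloor}$ for a small constant $\eta>0$. The source is cut into blocks of $N$ bits. The first block and a short tail are sent verbatim. Every other block goes through two stages, whose constants are specified in Appendix~\ref{app:linear}.
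\begin{enumerate}
\item Alignment: From $\Y$ and the preceding blocks, both sides find $O(\log N)$ consecutive positions that are likely to contain the start of the block.
\item Entropy coding: The recursion of Section~\ref{subsec:alg} is started from the uniform distribution on these positions, with $W,B=O(\log N)$. Its state now fits in one word, so each step is a table lookup.
\end{enumerate}

\subsection{Performance analysis}

\begin{theorem}\label{thm:linear}
Let $\theta$ be admissible and known. There is a zero-error code whose encoder and decoder take $O(n)$ operations, including the construction of the table, and for which
\[
\E[L_M]\le H(\X|\Y)+O\big(n2^{-\zeta\sqrt{\log n}}\big)
\]
for some $\zeta=\zeta(\theta)>0$.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Each restart costs $O(\log N)$ bits, and there are at most $n/N$ restarts. Thus the optimal rate is attained exactly in linear time.

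\section{Algorithm for Unknown Parameters}\label{sec:univ}

\subsection{Algorithm}\label{subsec:univ}

Now both sides know only $n$ and that $\theta\in\Theta_\kappa$. Let $\hat r$ be the fraction of ones in $\Y$, and let the \emph{grid} be the multiples of $1/\lceil\sqrt n\rceil$ in $[0,1]$. The encoder has three stages.
\begin{enumerate}
\item Estimation: Compute $O(1)$ estimates of $q$, as described in Appendix~\ref{app:univ}.
\item Listing the candidates: Take the grid pairs $(q',d')$ with $q'$ within $O(\log^2n/\sqrt n)$ of an estimate and $d'$ within $O(\sqrt{(\log n)/n})$ of $1-|\X|/n$. For each, set
\[
p'=\frac{\hat r-q'}{1-2q'},\qquad \theta'=(p',q',d',\delta).
\]
Discard the pair unless $\theta'\in\Theta_{\kappa/2}$.
\item Entropy coding: Run the encoder of Section~\ref{subsec:alg} with each $\theta'$. Send the shortest message, preceded by its pair $(q',d')$, which takes $\log n+O(1)$ bits. If there is no candidate, signal this with a flag bit and send $\X$ verbatim.
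\end{enumerate}
The decoder recovers $\theta'$ from $(q',d')$ and $\Y$, and decodes as before.

\subsection{Performance analysis}

\begin{theorem}\label{thm:univ}
Fix $0<\kappa<1/4$. With constants depending only on $\kappa$, the code of Section~\ref{subsec:univ} encodes in $O(n\log^4n)$ operations, decodes in $O(n\log n)$ operations, and satisfies
\[
\sup_{\theta\in\Theta_\kappa}\Delta_n(\theta)\le\log n+O(1).
\]
Conversely, every code that does not depend on $\theta$, whatever its running time, satisfies
\[
\sup_{\theta\in\Theta_\kappa}\Delta_n(\theta)\ge\log n-O(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:univ}. The model has four parameters, but $\Y$ reveals $r$ and $d_Y$ accurately enough. Each of the other two costs $\frac12\log n$ bits. The delicate case is $p$ near $1/2$, where the frequencies of ones do not determine $q$ accurately.

\section{Concluding Remarks}

For iid edits, compression with mis-aligned side-information can be done within a constant number of bits of the conditional entropy in $O(n\log n)$ operations, and at the optimal rate in $O(n)$ operations. These results are asymptotic. The window constant given by the proof is large, and we have not tried to optimize it. Two questions remain: (1) whether constant redundancy is possible in linear time, and (2) whether the results extend to bursty edits.

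\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first relate the chain to the source. The \emph{stopped model} generates sites with parameters $(p,q,d_X,\delta)$ and stops just before the $(m+1)$-th site with $D_{Y,t}=0$. Call a site \emph{void} if $D_{X,t}=D_{Y,t}=1$. A non-void site has $D_{Y,t}=1$ with the probability $\alpha$ in \eqref{eq:alpha}. Hence, given $\Y=\y$, the non-void sites perform the editing chain with this $\alpha$, and the position just after the $i$-th emission is $J_i$.

Let $\mathcal A$ be the event that the stopped model has exactly $n$ sites. It is independent of $\Y$, and given $\mathcal A$ and $\Y=\y$ the output has law $P_\theta(\cdot|\y)$. Moreover,
\begin{equation}\label{eq:A}
\PP(\mathcal A)=\binom nm\delta^{n-m}(1-\delta)^{m+1}\ge\frac{1-\delta}{\sqrt{2n}} .
\end{equation}
This is trivial for $\delta=0$. For $0<\delta<1$ it follows from $\binom nm\delta^{n-m}(1-\delta)^m\ge(8n\delta(1-\delta))^{-1/2}$ \cite[Lemma~17.5.1]{CT}. Given $\mathcal A$, the sites of $\Y$ form a uniformly random $m$-subset of the $n$ sites. So the state-dependent chain used when $d_X=0$ is exactly the stopped model conditioned on $\mathcal A$.

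We prove three arguments and then combine them. The first two are also used in the other appendices.

\medskip\noindent(i) \emph{Lost mass.} Fix a finite or infinite $\y$. Start the chain and the recursion from a distribution on at most $W$ consecutive positions. Let $F^+(\x|\y)$ be the probability that the output begins with $\x$. For each $i$, let $I_i(\x^i,\y)$ be any interval of $W$ positions. Let $\varepsilon_i(\y)$ be the probability that the chain emits an $i$-th bit and is then outside $I_i$. Then $Q\le F$, $M\le F^+$, and for every $N\ge1$,
\begin{equation}\label{eq:loss}
\sum_{|\x|<N}(F-Q)(\x|\y)+\sum_{|\x|=N}(F^+-M)(\x|\y)\le N\big(d_X^W+O(W2^{-B})\big)+\sum_{i=1}^N\varepsilon_i(\y).
\end{equation}

\medskip\noindent(ii) \emph{Locating rule.} Every admissible parameter has a neighborhood, integers $b,\Gamma$, and a rule with the following properties for all $\theta$ in that neighborhood. Let $R\ge1$ be an integer, $L=bR$, $\Lambda=\Gamma L$ and $i\ge L$. The rule decides whether a position $j$ is \emph{accepted for $i$}. It reads only $\X(i-L,i]$ and $\Y(j,j+\Lambda]$, and takes $O(R^3)$ operations. Furthermore:
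\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-R/8}$, we have $J_i-J_{i-L}\le\Lambda$ and the position $J_{i-L}$ is accepted.
\item[(b)] Given any deletion patterns with $J_i-J_{i-L}\le\Lambda$, each position $j\notin(J_i-2\Lambda,J_i)$ is accepted with probability at most $e^{-R}$.
\end{enumerate}

\medskip\noindent(iii) \emph{Change of model.} We have $P_\theta(\x|\y)\le C_0F(\x|\y)$ for all $\x$. Here $C_0=1$ if $\delta d_X=0$, and $C_0=O\big((1-\delta)^{-3/2}(\delta d_X)^{-1/2}\big)$ otherwise.

\medskip\noindent\emph{Proof of argument (i):}
Let $F(\x^i,j)$ be the probability that the first $i$ emitted bits are $\x^i$ and that the chain is at $j$ just after the last of them. These numbers obey the recursion of stage 1) without truncation or rounding. The algorithm only discards mass. By induction, its masses are at most $F(\x^i,j)$, both before and after pruning. This gives $Q\le F$ and $M\le F^+$.

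The $F$ and $F^+$ terms in \eqref{eq:loss} sum to one. The left side is therefore the mass discarded in the first $N$ steps, summed over all prefixes. At each step the masses of all prefixes total at most one, and there are three kinds of loss.

First, mass that leaves the range of stage 1) without an emission has made at least $W$ consecutive silent advances. It is at most a fraction $d_X^W$ of the total. Second, rounding loses a fraction $O(W2^{-B})$, and the same is true of rounding the initial distribution. Third, the window chosen for $\x^i$ keeps at least as much mass as $I_i(\x^i,\y)$ would. So the pruning loss at the $i$-th bit is at most
\[
\sum_{\x^i}\ \sum_{j\notin I_i(\x^i,\y)}F(\x^i,j)=\varepsilon_i(\y).
\]
Adding the three losses proves \eqref{eq:loss}.

\medskip\noindent\emph{Proof of argument (ii):}
We first build a test on blocks of constant length, using the given admissible parameter. For $\x\in\{0,1\}^b$ and a finite $\y$, let
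\[
w_i=\mathrm{sign}(\rho)\sum_{1\le j\le|\y|,\ |j-\gamma i|\le b^{2/3}}(y_j-r),\qquad V=\sum_{i=1}^b(x_i-p)w_i .
\]
Set $\phi(\x,\y)=1$ if $V>b^{1/12}(\sum_iw_i^2)^{1/2}$, and $\phi(\x,\y)=0$ otherwise. The test reads only $O(b)$ bits of $\y$, so it is a finite table. We claim that, for all large $b$,
\begin{equation}\label{eq:test}
\max_{\y}\PP\big(\phi(\X^b,\y)=1\big)<b^{-3},\qquad \PP\big(\phi(\X^b,\Y^{J_b})=1\big)>\tfrac34 .
\end{equation}
For fixed $\y$, Hoeffding's inequality bounds the first probability by $\exp(-2b^{1/6})$.

For the second, Kolmogorov's maximal inequality gives $\max_{i\le b}|J_i-\gamma i|\le b^{2/3}$ with probability $1-O(b^{-1/3})$. With probability $1-o(1)$, at least $vb/2$ of the $b$ source bits are matched. Fix deletion patterns with both properties. Then
\[
V=\mathrm{sign}(\rho)\sum_{(t,t')\in\mathcal E}(Z_{X,t}-p)(Z_{Y,t'}-r),
\]
where $\mathcal E$ is a fixed set of $O(b^{5/3})$ pairs of sites. It contains $(s(i),s(i))$ for every matched $i\le b$. Terms with $t\ne t'$ have mean zero, so $\E V\ge|\rho|vb/2$.

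Two distinct terms are uncorrelated unless their pairs are $(t,t')$ and $(t',t)$. Indeed, in every other case either they use disjoint sites, or one of them has mean zero and contains a centered factor from a site used by no other factor. Hence $\mathrm{Var}\,V\le2|\mathcal E|=O(b^{5/3})$. Also $\E\sum_iw_i^2=O(b^{5/3})$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ we have $V\ge|\rho|vb/4$ and $\sum_iw_i^2\le b^{7/4}$. The threshold of the test is then at most $b^{23/24}$. This proves \eqref{eq:test}.

Put $\Gamma=\lceil4/u\rceil$. Fix $b$ so large that \eqref{eq:test} holds and $2e(\Gamma b+1)b^{-3/2}\le e^{-1}$. Now keep $\phi$, $b$ and $\Gamma$ fixed and vary $\theta$. The first quantity in \eqref{eq:test} is a maximum of finitely many polynomials in $p$. The second is a countable sum of nonnegative polynomials in $\theta$, hence lower semicontinuous. So \eqref{eq:test} and the inequality $\Gamma u\ge2$ hold on a neighborhood.

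Cut $\X(i-L,i]$ into $R$ blocks $\boldsymbol\xi_1,\dots,\boldsymbol\xi_R$ of length $b$. Accept $j$ if there are cut points $j=j_0\le j_1\le\dots\le j_R\le j+\Lambda$ such that
\[
\sum_{k=1}^R\phi\big(\boldsymbol\xi_k,\Y(j_{k-1},j_k]\big)\ge R/2 .
\]
Dynamic programming over the states $(k,j_k)$ decides this in $O(R^3)$ operations.

For (a), take the true cut points $j_k=J_{i-L+kb}$. The $R$ test outcomes are then iid with mean above $3/4$, so their sum is below $R/2$ with probability at most $e^{-R/8}$. If $J_i-J_{i-L}>\Lambda$, then the $\Gamma L$ sites after $s(i-L)$ contain fewer than $L$ source bits. Since $\Gamma u\ge2$, the Chernoff bound gives this probability at most $e^{-L/4}$.

For (b), either $j\ge J_i$ or $j+\Lambda\le J_{i-L}$. In both cases $\Y(j,j+\Lambda]$ shares no site with $\X(i-L,i]$. Condition on this part of $\Y$. The blocks $\boldsymbol\xi_k$ remain independent with their original law, so a given choice of cut points succeeds with probability at most $2^Rb^{-3R/2}$. There are $\binom{\Lambda+R}{R}\le(e(\Gamma b+1))^R$ choices. A union bound proves (b).

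We record two consequences of this proof. If $\Y^\infty$ is cut after $m$ bits, we require $j_R\le m$. This creates no new acceptance, and it preserves the true cut points whenever $J_i\le m$. Also, (a) and (b) remain true if independent bits are placed in front of $\Y^\infty$ and the $J_i$ are shifted accordingly.

\medskip\noindent\emph{Proof of argument (iii):}
If $\delta=0$ or $d_X=0$, then $F=P_\theta$. Otherwise let $\beta=\delta d_X$. In the stopped model, condition on the list of non-void sites, which determines $\X$ and $\Y$. The number of void sites is then a sum of at least $m+1$ independent geometric variables with ratio $\beta$. The characteristic function of each has squared modulus at most $(1+4\beta\sin^2(\tau/2))^{-1}$ at frequency $\tau$. By Fourier inversion, each value of the sum has probability at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\big(1+4\beta\sin^2(\tau/2)\big)^{-m/2}d\tau=O\big((\beta m)^{-1/2}\big).
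\]
Hence $\PP(\mathcal A\mid\x,\y)=O((\beta m)^{-1/2})$. Since $P_\theta(\x|\y)=F(\x|\y)\,\PP(\mathcal A\mid\x,\y)/\PP(\mathcal A)$, the claim follows from \eqref{eq:A}.

\medskip\noindent\emph{Combining the arguments:}
Let $\mathcal K$ be a compact set of admissible parameters, and cover it by finitely many neighborhoods from (ii). Take $R$, $W$ and $B$ to be large multiples of $\lceil\log n\rceil$, with $W\ge2\Lambda$ for each of these neighborhoods. Fix $m$ with $(p,q,d_X,\delta)\in\mathcal K$, and let $\Y$ consist of $m$ iid Bernoulli$(r)$ bits.

For $i<L$ let $I_i=[0,W)$. For $i\ge L$ let $I_i=[j,j+W)$, where $j$ is the least position accepted for $i$, or $0$ if there is none. By (ii), applied at index $L$ when $i<L$, in the stopped model we have
\[
\E\,\varepsilon_i(\Y)\le2e^{-R/8}+(n+1)e^{-R}.
\]
If $d_X=0$, conditioning on $\mathcal A$ multiplies this bound by $O(\sqrt n)$. Apply (i) with $N=n+1$. For any given $c$, the multiples can be chosen, depending only on $\mathcal K$ and $c$, so that
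\[
\E\sum_{|\x|\le n}(F-Q)(\x|\Y)\le n^{-c}.
\]
Let $\mathcal B_{\y}=\{\x:|\x|\le n,\ Q(\x|\y)<F(\x|\y)/2\}$. On this set $F\le2(F-Q)$, so (iii) gives
\begin{equation}\label{eq:bad}
\E\,P_\theta(\mathcal B_{\Y}|\Y)\le2C_0n^{-c}.
\end{equation}
For $\x\notin\mathcal B_{\y}$, \eqref{eq:length} and (iii) give
\begin{equation}\label{eq:good}
L_M\le\log\frac1{P_\theta(\x|\y)}+\log C_0+4 .
\end{equation}

Finally, let $\mathcal K=\{(p,q,d_X,\delta):|\delta-d_Y|\le\min\{d_Y,v\}/2\}$. The observed $\delta$ lies in this range except with exponentially small probability, and $C_0$ is bounded on it. This proves the first claim of the theorem. The second follows by taking expectations, because $L_M=O(n)$ always and $c\ge2$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $K=\lfloor(un-n^{2/3})/N\rfloor$ and $\bS_k=\X(kN,(k+1)N]$ for $1\le k<K$. The first $N$ bits, and the bits after the $KN$-th together with their number, are sent verbatim. This costs $O(n^{2/3})$ bits in expectation. If $|\X|<KN$, all of $\X$ is sent verbatim. A block is sent verbatim if a search below fails, if its recursion reaches the end of $\Y$, or if doing so is shorter. Flag bits record these choices, so a block never costs more than $N+1$ bits.

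By Hoeffding's inequality, with probability $1-O(n^{-2})$ we have $s(KN)\le n-n^{2/3}/2$ and $|\Y|\ge J_{KN}+\sqrt n$. A recursion started at or before $J_{kN}$ advances $O(NW)=o(\sqrt n)$ positions. On this event it behaves as it would on $\Y^\infty$. Throughout this appendix the chain uses the constant $\alpha$ of \eqref{eq:alpha} with $\delta=d_Y$, also when $d_X=0$.

\medskip\noindent\emph{Alignment:}
Use argument (ii) at two scales, $R_1=\lceil c_1\log n\rceil$ and $R_2=\lceil c_2\log N\rceil$, with corresponding $L_1,\Lambda_1$ and $L_2,\Lambda_2$. Here $c_1$ and $c_2$ are large constants. Set $\hat\jmath_0=0$. Let $\hat\jmath_k$ be the least position within $N^{2/3}$ of $\hat\jmath_{k-1}+\gamma N$ that is accepted for $kN$ at scale $R_1$.

Each increment $J_{kN}-J_{(k-1)N}$ is within $N^{2/3}/2$ of $\gamma N$, except with probability $\exp(-\Omega(N^{1/3}))$. Take a union bound over these events and over the failures in (a) and (b), for all $k$ and all $j\le n$. Outside an event of probability $O(n^{-2})$, induction on $k$ shows that the search range contains $J_{kN-L_1}$ and that $J_{kN}-2\Lambda_1<\hat\jmath_k<J_{kN}$.

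Next, let $\tilde\jmath_k$ be the least position in $[\hat\jmath_k-\Lambda_2,\hat\jmath_k+2\Lambda_1]$ that is accepted for $kN$ at scale $R_2$. This range contains $[J_{kN}-\Lambda_2,J_{kN}]$ and lies within $N$ of $J_{kN}$. Apply (a), and apply (b) to all positions within $N$ of $J_{kN}$. For each $k$, with probability $1-O(N^{-2})$,
\begin{equation}\label{eq:offset}
0\le J_{kN}-\tilde\jmath_k<2\Lambda_2 .
\end{equation}
The two searches take $O(N^{2/3}\log^3n)=o(N)$ operations per block. They use only $\Y$ and earlier blocks, so the decoder can repeat them.

\medskip\noindent\emph{Length of a block:}
Start the recursion from the uniform distribution on $[\tilde\jmath_k,\tilde\jmath_k+2\Lambda_2)$, with $W=3\Lambda_2$ and $B$ a large multiple of $\log N$. After $N$ steps, encode the current interval, which has length $M(\bS_k|\cdot)$, by its midpoint as before.

The starting window depends on the data, so we treat each possible offset $\ell\in[0,2\Lambda_2)$ separately. Let $\PP_\ell$ be the joint law of $\X^N$ and of $\Y^\infty$ preceded by $\ell$ independent Bernoulli$(r)$ bits. Given $J_{kN}\ge\ell$, the pair $(\bS_k,\Y(J_{kN}-\ell,\infty))$ has law $\PP_\ell$. The side-information has the same law for every $\ell$. The average of the $\PP_\ell$ is therefore the joint law of an iid $\y$ and the first $N$ bits emitted by the uniformly started chain.

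Apply (i) to this chain. For $i<L_2$ take $I_i=[0,W)$. For $i\ge L_2$, start $I_i$ at the least position in $[0,N^2]$ accepted at scale $R_2$. By (ii) and the exponential tail of $J_N$,
\[
\E\,\varepsilon_i\le2e^{-R_2/8}+(N^2+1)e^{-R_2}+e^{-\Omega(N)}.
\]
If $c_2$ and $B/\log N$ are large constants, the average over $\ell$ of $\PP_\ell(M<F^+/2)$ is thus at most $N^{-3}$. The sum over $\ell$ is then $O(N^{-2})$, which covers the offset that actually occurs.

Under \eqref{eq:offset}, the mixture $F^+$ gives weight $1/(2\Lambda_2)$ to the true start. Hence $F^+\ge\PP(\bS_k|\Y^\infty,J_{kN})/(2\Lambda_2)$. The expected cost of block $k$ is therefore at most $H(\bS_k|\Y^\infty,J_{kN})+O(\log N)$.

\medskip\noindent\emph{Total length:}
Given $\Y^\infty$ and $J_{kN}$, the block $\bS_k$ is independent of $\X^{kN}$ and of the earlier $J_i$. The chain rule gives
\[
\sum_kH(\bS_k|\Y^\infty,J_{kN})\le H(\X^{KN},J_N,J_{2N},\dots,J_{KN}|\Y^\infty)\le H(\X^{KN}|\Y^\infty)+K\,H(J_N).
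\]
Here $H(J_N)=O(\log N)$, because $J_N$ is a nonnegative integer with mean $\gamma N$. Since $\Y^\infty$ and $|\Y|$ determine $\Y$,
\[
H(\X^{KN}|\Y^\infty)\le\log(n+1)+H(\X|\Y)+H(\X^{KN}|\X).
\]
The last term is at most $n\,\PP(|\X|<KN)=o(1)$. Altogether, $\Delta_n=O(n(\log N)/N+n^{2/3})$, which gives the stated bound with $\zeta=\eta/2$.

\medskip\noindent\emph{Running time:}
Stages 1) and 2) of Section~\ref{subsec:alg} depend only on $W$ integers of $B+1$ bits and on $2W$ consecutive bits of $\Y$. These are $O(\log^2N)$ bits, with a constant that does not depend on $\eta$. Choose $\eta$ so that they number at most $\frac12\log n$. For each such input and each next bit, tabulate the new masses, their total, the shift of the window and the change of unit. The table is built in $o(n)$ operations. After $\Y$ is packed into words, each step takes $O(1)$ operations.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

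All constants in this appendix depend only on $\kappa$. We prove three further arguments.

\medskip\noindent(iv) In $O(n\log^3n)$ operations one can compute $O(1)$ numbers from $(\X,\Y)$ such that, with probability $1-O(n^{-2})$, one of them is within $O(\log^2n/\sqrt n)$ of $q$.

\noindent(v) The code of Section~\ref{subsec:univ} has the stated running time and redundancy.

\noindent(vi) The lower bound holds.

\medskip\noindent\emph{Proof of argument (iv):}
Cover $\Theta_\kappa$ by finitely many neighborhoods from (ii), and compute one estimate for each. We analyze a neighborhood that contains $\theta$. Let $R$ be a large multiple of $\lceil\log n\rceil$, and put
\[
h=\lceil4\Gamma/\kappa\rceil,\quad G=h(h+4)L,\quad K=\lfloor\kappa n/(2G)\rfloor,\quad i_k=kG,\quad i_k'=i_k+hL .
\]
Call the deletion patterns \emph{regular} if $s(i_{K+1})\le n$ and, for all $0\le i\le n$,
\begin{equation}\label{eq:regular}
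J_{i+L}-J_i\le\Lambda<J_{i+hL}-J_i .
\end{equation}
The right side is at least the number of matched bits among $hL$ source bits, which is binomial with mean at least $4\Lambda$. By Chernoff bounds and (a), the patterns are regular with probability $1-O(n^{-2})$.

For $1\le k\le K$, let $j_k^*$ be the least position in $(J_{i_k}-2\Lambda,J_{i_k})$ accepted for $i_k$, or $J_{i_k}$ if there is none. By (ii), with probability $1-O(n^{-2})$, for every $k$ this interval contains an accepted position and no position of $[0,n]$ outside it is accepted. On this event and for regular patterns, the encoder finds $j_k^*$ as the least accepted position within $(G/L+2)\Lambda$ of $j_{k-1}^*$, starting from $j_0^*=0$. These searches take $O(KR^4)=O(n\log^3n)$ operations. Define
\[
U_k=(X_{i_k'}-p)\sum_{j=j_k^*+1}^{j_k^*+(h+2)\Lambda}(Y_j-r).
\]

Fix regular patterns, and condition on nothing else. The position $j_k^*$ is a function of $\X(i_k-L,i_k]$ and $\Y(J_{i_k}-2\Lambda,J_{i_k}+\Lambda]$. Since $J_{i_k'}>J_{i_k}+\Lambda$, all these bits come from sites before $s(i_k')$. By \eqref{eq:regular}, the range of summation in $U_k$ always contains $J_{i_k'}$. Averaging first over the bits at site $s(i_k')$, we find that $U_k$ has mean $\rho$ if $X_{i_k'}$ is matched, and mean $0$ otherwise.

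Again by \eqref{eq:regular}, $U_k$ depends only on the sites in
\[
\big(s(i_k-2hL),\ s(i_k+(h+2)hL)\big].
\]
These ranges are disjoint and lie among the first $n$ sites. Hence the $U_k$ are independent given the patterns, and $|U_k|=O(\log n)$.

Apply Hoeffding's inequality to the $U_k$ given the patterns. Apply it also to the indicators that $X_{i_k'}$ is matched, which unconditionally are iid Bernoulli$(v)$. Since $K=\Theta(n/\log n)$, with probability $1-O(n^{-2})$ we get
\[
\frac1K\sum_{k=1}^KU_k=v\,p(1-p)(1-2q)+O\Big(\frac{\log^2n}{\sqrt n}\Big).
\]
With the same probability, the frequencies of ones and $|\Y|/n$ are within $O(\sqrt{(\log n)/n})$ of $p$, $r$ and $v$. Using these in place of $p$ and $r$ changes each $U_k$ by $O(\log^{3/2}n/\sqrt n)$. As $vp(1-p)$ is bounded below, solving the displayed equation for $q$ with the empirical values gives the required estimate.

\medskip\noindent\emph{Proof of argument (v):}
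There are $O(\log^{5/2}n)$ candidates, each costing $O(n\log n)$ operations. With (iv), this gives the running times.

Let $(q',d')$ be the grid pair nearest to $(q,d_X)$. Call $\y$ \emph{typical} if $|\delta-d_Y|\le\kappa/2$ and $|\hat r-r|\le C_1\sqrt{(\log n)/n}$, for a large constant $C_1$. With probability $1-O(n^{-2})$, $\Y$ is typical and $(q',d')$ is a candidate. It therefore suffices to bound the length obtained with this pair. For typical $\y$ and large $n$ we have $\theta'\in\Theta_{\kappa/2}$ and
\[
\sigma^2:=(p-p')^2+(q-q')^2+(d_X-d')^2=O\big(1/n+(\hat r-r)^2\big).
\]

Given $\Y=\y$, the set of sites of $\Y$ is uniform under both $\theta$ and $\theta'$. Given this set too, the $n$ sites independently contribute $0$, $1$ or nothing to $\X$. The probabilities of these three outcomes are bounded below, and they differ by $O(\sigma)$ between $\theta$ and $\theta'$. So the $\chi^2$-divergence at each site is $O(\sigma^2)$. By data processing,
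\begin{equation}\label{eq:chi}
\psi(\y):=\sum_{\x}\frac{P_\theta(\x|\y)^2}{P_{\theta'}(\x|\y)}\le\big(1+O(\sigma^2)\big)^n\le\exp\big(O(1+n(\hat r-r)^2)\big)\le n^{C_2}.
\end{equation}

Fix a typical type class, that is, fix $m$ and $\hat r$. Then $\theta'$ is fixed, and under $\theta'$ the bits of $\Y$ have mean $q'+p'(1-2q')=\hat r$. Given $m$, this type class has probability at least $1/(n+1)$ under $\theta'$. Let $\mathcal B_{\y}$ be the exceptional set for $\theta'$. By \eqref{eq:bad} with $\mathcal K=\Theta_{\kappa/2}$, the average of $P_{\theta'}(\mathcal B_{\y}|\y)$ over the type class is $O(n^{1-c})$.

Under $\theta$, too, $\Y$ is uniform given its type class. The Cauchy--Schwarz inequality gives
\[
P_\theta(\mathcal B_{\y}|\y)^2\le\psi(\y)\,P_{\theta'}(\mathcal B_{\y}|\y).
\]
Take $c=C_2+5$. Then, under $\theta$, the probability that $\Y$ is typical and $\X\in\mathcal B_{\Y}$ is $O(n^{-2})$.

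Outside the exceptional events, \eqref{eq:good} gives
\[
L_M\le\log n+O(1)+\log\frac1{P_\theta(\X|\Y)}+\log\Big(1+\frac{P_\theta(\X|\Y)}{P_{\theta'}(\X|\Y)}\Big).
\]
By Jensen's inequality and \eqref{eq:chi}, the last term has conditional mean at most $\log(1+\psi(\y))=O(1+n(\hat r-r)^2)$. Its contribution over typical $\y$ is $O(1)$, because $\E[(\hat r-r)^2\mid m]\le1/(4m)$ and $m\ge\kappa n/2$. The exceptional events contribute $O(n)\cdot O(n^{-2})$. This proves (v).

\medskip\noindent\emph{Proof of argument (vi):}
Choose an interior point of $\Theta_\kappa$ with $p\ne1/2$, and fix its values of $r$ and $d_Y$. Let $\Psi=(p,d_X)$ be uniform on a small square around this point, and set $q=(r-p)/(1-2p)$. If the square is small enough, the resulting $\theta$ lies in $\Theta_\kappa$. The law of $\Y$ depends only on $r$ and $d_Y$, so $\Y$ is independent of $\Psi$.

Every prefix-free code has expected length at least the conditional entropy of $\X$ given $\Y$ under this mixture. Therefore
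\[
\E\,\Delta_n(\theta)\ge I(\Psi;\X|\Y)=I(\Psi;\X,\Y)\ge I(\Psi;\X).
\]
The fraction of ones in $\X$ (taken as $0$ if $\X$ is empty) and $1-|\X|/n$ estimate $p$ and $d_X$ with mean square error $O(1/n)$. The Gaussian law maximizes differential entropy for a given second moment. So the conditional differential entropy of $\Psi$ given $\X$ is at most $-\log n+O(1)$. The differential entropy of $\Psi$ itself is a constant. Hence $I(\Psi;\X)\ge\log n-O(1)$, which proves (vi) and the theorem.\hfill$\blacksquare$

\end{document}
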